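# A Strongly Convergent Self-Adaptive Method for Lipschitz-Type Equilibrium Problems under a Pseudocontractive Minty Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study equilibrium problems in a real Hilbert space whose bifunction $f$ satisfies the Lipschitz-type condition and is convex and subdifferentiable in its second argument. Yordsorn, Kumam, ur Rehman and Ibrahim proved weak convergence of a self-adaptive inertial extragradient method when $f$ is also pseudomonotone and weakly upper semicontinuous in its first argument. We replace these two hypotheses by one: some strong pseudocontraction $\phi$ maps the feasible set into itself and satisfies $f(y,\phi(y))\le 0$ there. The map $\phi$ need not be known, but up to an additive constant it must belong to a prescribed Hilbert space of Lipschitz maps, such as the space of all matrices. Constant maps give the Minty condition. Nonconstant maps cover problems with neither a Minty nor a weak Minty solution. Our modified method adds one small quadratic program per iteration and needs no line search or Lipschitz-type constants. Its best residual after $m$ steps is $O(m^{-1/2})$. If its memory is allowed to grow, however slowly, its iterates converge in norm to a solution.

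**Keywords:** equilibrium problem; nonmonotone bifunction; Minty condition; Lipschitz-type condition; self-adaptive stepsize; strong convergence

## 1. Introduction

Given a closed convex subset $C$ of a real Hilbert space $\mathbb H$ and a bifunction $f$, the equilibrium problem asks for a point $q\in C$ with $f(q,y)\ge0$ for all $y\in C$. Variational inequalities, convex programs and Nash games all fit this format [1]. Korpelevich's extragradient method [2] was carried over to it in [3,4]. Censor et al. [5] showed that the second projection of that method can be taken onto a half-space, and Hieu et al. [6] gave a stepsize rule that does not use the Lipschitz-type constants.

Yordsorn et al. [7] combined these ideas with inertia. Their Theorem 1 gives weak convergence when the problem is solvable and $f$ is (A1) pseudomonotone, (A2) of Lipschitz type, (A3) sequentially weakly upper semicontinuous in the first argument, and (A4) convex and subdifferentiable in the second. The inertial factors must be nondecreasing and bounded by some $\theta<\sqrt5-2$, and the stepsize parameter must satisfy $\mu<(1-4\theta-\theta^2)/(1-\theta)^2$. Later papers changed the inertial terms and their admissible range while keeping pseudomonotonicity [8–10]. The recent parameter-free methods in [11,12] treat monotone operators.

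Pseudomonotonicity serves to produce a *Minty solution*, that is, a point $q\in C$ with
$$f(y,q)\le0,\qquad\forall y\in C. \tag{1}$$
Line search methods for nonmonotone problems take (1) as their hypothesis [13–17], and several of them converge strongly. For variational inequalities with an $L_F$-Lipschitz operator, (1) has been relaxed to the weak Minty condition with a parameter $\rho$ [18,19], and the range $\rho<1/L_F$ was reached in [20]. Other extensions require monotonicity after weighting the players of a game [21,22], or relative to a second operator that is supplied to the algorithm [23].

In this paper, the point $q$ in (1) is allowed to move with $y$. We assume only that
$$f(y,\phi(y))\le0,\qquad\forall y\in C,$$
for some unknown strong pseudocontraction $\phi$ with $\phi(C)\subset C$. Up to a constant, $\phi$ must lie in a Hilbert space of Lipschitz maps chosen in advance. We keep (A2) and (A4), and obtain the following for a modification of the method in [7].

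- Pseudomonotonicity and (A3) are not needed. Any bounded nonnegative inertial sequence and any $\mu\in(0,1)$ are allowed.
- The best residual is $O(m^{-1/2})$, with an explicit constant that depends polynomially on the size of $\phi$.
- The iterates converge in norm, provided that the method retains an infinite, arbitrarily sparse set of past iterates.

The hypothesis contains the Minty condition, the unconstrained weak Minty condition for all $\rho<1/L_F$, and solvable games that are pseudomonotone for unknown weights. It also holds for a planar problem that has no weak Minty solution for any $\rho$. On that problem the algorithm of [7] fails for every choice of its parameters, so a modification is unavoidable.

Several ingredients are borrowed. The two subproblems and the form of the stepsize rule come from [5–7]. Learning a map from linear inequalities while querying its fixed point is the idea behind the no-$\Phi$-regret algorithms of Gordon et al. [24]. It was applied to variational inequalities in [25], where the output is a distribution that solves the problem in expectation. The least-norm update is Haugazeau's [26], and keeping old half-spaces to force convergence follows [13–15]. For constant $\phi$, our result is close to those in [14–16], which use line searches and do not need (A2). The new part, as far as we know, is convergence to a solution, with a rate, when $\phi$ is nonconstant and unknown.

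Section 2 fixes the terminology. Section 3 presents the algorithm and the convergence theorem. Section 4 gives classes of problems that satisfy the new hypothesis.

## 2. Preliminaries

Throughout, $C\subset\mathbb H$ is nonempty, closed and convex, and $f:\mathbb H\times\mathbb H\to\mathbb R$. We write $P_C$ for the metric projection, $N_C$ for the normal cone, and $\partial_2 f(x,y)$ for the subdifferential of $f(x,\cdot)$ at $y$. The solution set is
$$EP(f,C)=\{q\in C: f(q,y)\ge0,\ \forall y\in C\}.$$

**Definition 1.** The bifunction $f$ is *pseudomonotone* on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$. It satisfies the *Lipschitz-type condition* on $\mathbb H$ if there are $c_1,c_2>0$ such that
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2,\qquad\forall x,y,z\in\mathbb H. \tag{2}$$
We put $c=\max\{c_1,c_2\}$.

**Definition 2.** A *dictionary* is a real Hilbert space $\mathbb K$ together with maps $G_\kappa:\mathbb H\to\mathbb H$, depending linearly on $\kappa\in\mathbb K$, such that for some $\nu\ge0$
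$$\|G_\kappa(x)-G_\kappa(y)\|\le\nu\|\kappa\|\,\|x-y\|,\qquad\forall\kappa\in\mathbb K,\ x,y\in\mathbb H.$$

Examples are the Hilbert–Schmidt operators on $\mathbb H$ (all matrices if $\dim\mathbb H<\infty$), the span of finitely many Lipschitz maps, and the Sobolev space $H^s(\mathbb R^m;\mathbb R^m)$ with $s>1+m/2$. The direct sum of two dictionaries is again a dictionary. The algorithm will not use the value of $\nu$.

**Definition 3.** A *Minty map* for $f$ in the dictionary $\mathbb K$ is a map $\phi=G_{\kappa^*}+b$, with $\kappa^*\in\mathbb K$ and $b\in\mathbb H$, such that
$$\phi(y)\in C\quad\text{and}\quad f(y,\phi(y))\le0,\qquad\forall y\in C, \tag{3}$$
and which is a strong pseudocontraction: for some $\gamma\in[0,1)$,
$$\langle\phi(x)-\phi(y),x-y\rangle\le\gamma\|x-y\|^2,\qquad\forall x,y\in\mathbb H. \tag{4}$$

**Remark 1.** Every contraction satisfies (4). If $f$ is pseudomonotone and $q\in EP(f,C)$, or more generally if (1) holds, then $\phi\equiv q$ is a Minty map in every dictionary. The value $\gamma=1$ cannot be admitted. The identity would then satisfy (3) and (4) for every $f$ vanishing on the diagonal, including the unsolvable problem $f(x,y)=y-x$ on $C=\mathbb R$.

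**Lemma 1** (see [27]). *Let $g:\mathbb H\to\mathbb R$ be convex and continuous, let $D\subset\mathbb H$ be nonempty, closed and convex, and let $\xi>0$, $w\in\mathbb H$. Then $\xi g+\frac12\|\cdot-w\|^2$ has a unique minimizer $z$ on $D$, and $w-\xi v-z\in N_D(z)$ for some $v\in\partial g(z)$. Consequently, the set $T=\{y:\langle w-\xi v-z,y-z\rangle\le0\}$ contains $D$, and*
$$\xi\big(g(y)-g(z)\big)\ge\langle w-z,y-z\rangle,\qquad\forall y\in T.$$

## 3. Main Results

**Assumption 1.** A dictionary $\mathbb K$ is given, and $f$ has the following properties.

- **(B1)** $f(y,y)=0$ for all $y\in C$, and $f$ has a Minty map $\phi$ in $\mathbb K$.
- **(B2)** $f$ satisfies the Lipschitz-type condition (2).
- **(B3)** $f(x,\cdot)$ is convex and subdifferentiable on $\mathbb H$ for every $x\in\mathbb H$.

Condition (B2) is (A2) of [7]. Condition (B3) is (A4) in the form used by the proofs in [7], where the second subproblem is posed on a half-space containing $C$. It makes $f(x,\cdot)$ finite, convex and lower semicontinuous, hence continuous.

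Fix a starting point $x_0\in\mathbb H$. To each element $\omega=(\lambda,\kappa,p)$ of the Hilbert space $\mathbb W=\mathbb R\times\mathbb K\times\mathbb H$ we attach the vector field
$$V_\omega(x)=\lambda(x-x_0)-G_\kappa(x)+G_\kappa(x_0)+p.$$
It is linear in $\omega$. With $\sigma=\sqrt{1+\nu^2}$, we have
$$\|V_\omega(x)-V_\omega(y)\|\le\sigma\|\omega\|\|x-y\|,\qquad \|V_\omega(x)\|\le\big(1+\sigma\|x-x_0\|\big)\|\omega\|. \tag{5}$$
The Minty map corresponds to
$$\omega^*=\frac{\big(1,\kappa^*,x_0-\phi(x_0)\big)}{1-\gamma},\qquad V_{\omega^*}(x)=\frac{x-\phi(x)}{1-\gamma}. \tag{6}$$
In the analysis we use the constants $R=\|\omega^*\|$ and $L=\sigma R$, which satisfy $1\le R\le L$.

Each extragradient step yields a linear inequality satisfied by $\omega^*$. The method keeps a parameter $\omega_n=(\lambda_n,\kappa_n,p_n)$ consistent with a few such inequalities, and moves $x_n$ so as to reduce the norm of $V_n:=V_{\omega_n}$.

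---

**Algorithm 1** (Self-adaptive inertial extragradient method with an unknown Minty map)

**Initialization:** Choose $x_{-1}=x_0\in\mathbb H$, $\xi_0>0$, $\mu\in(0,1)$, $\theta\ge0$ and $\{\theta_n\}\subset[0,\theta]$. Choose a memory set $\mathcal I\subset\{0,1,2,\dots\}$ with $0\in\mathcal I$. Put $\omega_0=(1,0,0)$, $L_0=1$ and $n=0$.

**Step 1:** Put $u_n=x_n-L_n^{-2}V_n(x_n)$, $w_n=u_n+\theta_n(x_n-x_{n-1})$ and
$$y_n=\arg\min_{y\in C}\Big\{\xi_nf(w_n,y)+\tfrac12\|w_n-y\|^2\Big\}.$$

**Step 2:** Take $v_n\in\partial_2f(w_n,y_n)$ with $w_n-\xi_nv_n-y_n\in N_C(y_n)$. Put
$$T_n=\{z\in\mathbb H:\langle w_n-\xi_nv_n-y_n,z-y_n\rangle\le0\},$$
$$z_n=\arg\min_{y\in T_n}\Big\{\xi_nf(y_n,y)+\tfrac12\|w_n-y\|^2\Big\},$$
$$\varepsilon_n=\langle w_n-z_n,z_n-y_n\rangle-\xi_nf(y_n,z_n).$$

**Step 3:** Put $J_n=\{n\}\cup\{k\in\mathcal I:k\le n\}$ and $X_n=\{u_n\}\cup\{x_k:k\in J_n\}$. Let $\Omega_n$ be the set of all $\omega=(\lambda,\kappa,p)\in\mathbb W$ such that
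$$\langle w_n-z_n,V_\omega(y_n)\rangle+\lambda\varepsilon_n\ge0, \tag{7}$$
$$\langle V_\omega(x)-V_\omega(x'),x-x'\rangle\ge\|x-x'\|^2,\qquad\forall(x,x')\in(X_n\times X_n)\cup\{(w_n,y_n)\}, \tag{8}$$
$$\langle\omega_k,\omega-\omega_k\rangle\ge0,\qquad\forall k\in J_n. \tag{9}$$
Let $\omega_{n+1}$ be the element of least norm in $\Omega_n$. Let $x_{n+1}$ be a point of the finite set $X_n$ at which $\|V_{n+1}(\cdot)\|$ is smallest.

**Step 4:** With the convention $0/0=0$, put
$$L_{n+1}=\max\Big\{L_n,\ \lambda_{n+1},\ \frac{\|V_{n+1}(u_n)-V_{n+1}(x_n)\|}{\|u_n-x_n\|},\ \frac{\|V_{n+1}(w_n)-V_{n+1}(y_n)\|}{\|w_n-y_n\|}\Big\},$$
$$d_n=f(w_n,z_n)-f(w_n,y_n)-f(y_n,z_n),\qquad \Delta_n=\|w_n-y_n\|^2+\|z_n-y_n\|^2,$$
$$\xi_{n+1}=\begin{cases}\min\Big\{\xi_n,\dfrac{\mu\Delta_n}{2L_{n+1}^2d_n}\Big\}&\text{if }d_n>0,\\[2mm] \xi_n&\text{otherwise.}\end{cases}$$
Increase $n$ by one and return to Step 1.

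---

**Remark 2.** By (5), conditions (7)–(9) are finitely many continuous linear inequalities in $\omega$. By duality, Step 3 is therefore a convex quadratic program with one variable per inequality. There are at most seven inequalities if $\mathcal I=\{0\}$, and $O(\log^2n)$ if $\mathcal I=\{0,1,2,4,8,\dots\}$. For the Hilbert–Schmidt dictionary their coefficients are explicit, because the functional $\omega\mapsto\langle a,V_\omega(x)\rangle$ is represented by $\big(\langle a,x-x_0\rangle,\,-a\otimes(x-x_0),\,a\big)$. The fields $V_n$ need not be monotone, and no equation involving them is solved.

Assumption 1 is in force in Lemmas 2–6.

**Lemma 2.** *If $\xi_n>0$, then Steps 1 and 2 are well defined, and*
$$\xi_nf(y_n,y)\ge\langle w_n-z_n,y-y_n\rangle-\varepsilon_n,\qquad\forall y\in C, \tag{10}$$
$$0\le\varepsilon_n\le\xi_nd_n-\|z_n-y_n\|^2. \tag{11}$$

**Proof.** Lemma 1 provides $y_n$, $v_n$ and $z_n$, and shows that $C\subset T_n$. Applied to the second subproblem, it gives
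$$\xi_nf(y_n,y)\ge\xi_nf(y_n,z_n)+\langle w_n-z_n,y-z_n\rangle,\qquad\forall y\in C,$$
which is (10). Taking $y=y_n$ in (10) gives $\varepsilon_n\ge0$.

Since $z_n\in T_n$, Lemma 1 applied to the first subproblem gives
$$\xi_n\big(f(w_n,z_n)-f(w_n,y_n)\big)\ge\langle w_n-y_n,z_n-y_n\rangle.$$
Thus $-\xi_nf(y_n,z_n)\le\xi_nd_n-\langle w_n-y_n,z_n-y_n\rangle$. Adding $\langle w_n-z_n,z_n-y_n\rangle$ to both sides proves the upper bound in (11). ∎

**Lemma 3.** *Algorithm 1 is well defined. For every $n\ge0$,*
$$\omega^*\in\Omega_n,\qquad\|\omega_n\|\le R,\qquad1\le L_n\le L,\qquad\xi_n\ge\xi_*:=\min\Big\{\xi_0,\frac{\mu}{2cL^2}\Big\},$$
*and*
$$\|\omega_{n+1}-\omega_k\|^2\le\|\omega_{n+1}\|^2-\|\omega_k\|^2,\qquad\forall k\in J_n. \tag{12}$$

**Proof.** The bounds on $\omega_0$, $L_0$ and $\xi_0$ are clear. Suppose that the three bounds hold at index $n$ and that $\omega^*\in\Omega_k$ for all $k<n$.

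Take $y=\phi(y_n)$ in (10). By (3),
$$\langle w_n-z_n,y_n-\phi(y_n)\rangle+\varepsilon_n\ge0.$$
Dividing by $1-\gamma$ and using (6), we see that $\omega^*$ satisfies (7). It satisfies (8) by (4) and (6). For $k=0$, inequality (9) reads $\lambda\ge1$, which holds for $\omega^*$. For $1\le k\le n$, the point $\omega_k$ is the projection of $0$ onto $\Omega_{k-1}$, a closed convex set containing $\omega^*$. Hence $\langle\omega_k,\omega^*-\omega_k\rangle\ge0$.

Thus $\omega^*\in\Omega_n$. It follows that $\omega_{n+1}$ exists and that $\|\omega_{n+1}\|\le R$. By (5), $V_{n+1}$ is $L$-Lipschitz. Since also $\lambda_{n+1}\le R\le L$, we get $1\le L_{n+1}\le L$. Condition (2) gives $d_n\le c\Delta_n$, so $\xi_{n+1}\ge\min\{\xi_n,\mu/(2cL^2)\}\ge\xi_*$. This completes the induction.

Finally, (12) follows from (9) and the identity
$$\|\omega_{n+1}-\omega_k\|^2=\|\omega_{n+1}\|^2-\|\omega_k\|^2-2\langle\omega_k,\omega_{n+1}-\omega_k\rangle.\qquad∎$$

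From now on, put $r_n=V_n(x_n)$. For a sequence $(a_n)_{n\ge0}$ of numbers or vectors, write $\|(a_n)\|_2=\big(\sum_{n\ge0}\|a_n\|^2\big)^{1/2}$.

**Lemma 4.** *For every $n\ge0$ we have $\|x_n-x_0\|\le2R$ and*
$$\|x_{n+1}-x_k\|\le2\|r_k\|+6L\|\omega_{n+1}-\omega_k\|,\qquad\forall k\in J_n. \tag{13}$$
*Moreover,*
$$\|(r_n)\|_2\le10L^4,\qquad\|(x_{n+1}-x_n)\|_2\le26L^4,\qquad\|(V_{n+1}(w_n))\|_2\le10L^4(1+3\theta L). \tag{14}$$

**Proof.** Let $k\in J_n$. Both $x_{n+1}$ and $x_k$ lie in $X_n$. By (8), the Cauchy–Schwarz inequality and the choice of $x_{n+1}$,
$$\|x_{n+1}-x_k\|\le\|V_{n+1}(x_{n+1})-V_{n+1}(x_k)\|\le2\|V_{n+1}(x_k)\|. \tag{15}$$
We have $0\in J_n$ and $\|V_{n+1}(x_0)\|=\|p_{n+1}\|\le R$. Hence $\|x_{n+1}-x_0\|\le2R$ and $\|r_{n+1}\|\le R$. Also $r_0=0$. Now (5) gives
$$\|V_\omega(x_n)\|\le(1+2L)\|\omega\|\le3L\|\omega\|,\qquad\forall\omega\in\mathbb W,\ n\ge0. \tag{16}$$
Since $V_{n+1}(x_k)=r_k+V_{\omega_{n+1}-\omega_k}(x_k)$, inequalities (15) and (16) prove (13).

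Put $\delta_n=\|\omega_{n+1}-\omega_n\|$ and $\ell_n=L_{n+1}-L_n\ge0$. Summing (12) with $k=n$, and using $\sum_n\ell_n\le L$, we obtain
$$\|(\delta_n)\|_2\le L,\qquad\|(\ell_n)\|_2\le L. \tag{17}$$

Fix $n$, and put $\eta=L_n^{-2}\in(0,1]$ and $D=V_{n+1}(u_n)-V_{n+1}(x_n)$. Since $u_n-x_n=-\eta r_n$, condition (8) and Step 4 give
$$\langle D,r_n\rangle\le-\eta\|r_n\|^2,\qquad\|D\|\le(L_n+\ell_n)\eta\|r_n\|.$$
As $L_n\ge1$, we have $(L_n+\ell_n)^2\eta^2\le\eta+2\ell_n+\ell_n^2$. Therefore
$$\|r_n+D\|^2\le\big(1-\eta+2\ell_n+\ell_n^2\big)\|r_n\|^2\le\Big(1-\frac\eta2+2\ell_n\Big)^2\|r_n\|^2,$$
where the last step uses $1-\eta/2\ge1/2$.

Let $t_n=\|V_{n+1}(u_n)\|$ and $t_{-1}=0$. The choice of $x_n$ gives $\|r_n\|\le t_{n-1}$. We also have
$$V_{n+1}(u_n)=r_n+D+V_{\omega_{n+1}-\omega_n}(x_n).$$
Using (16), $\eta\ge L^{-2}$ and $\|r_n\|\le L$, we conclude that
$$t_n\le\Big(1-\frac1{2L^2}\Big)t_{n-1}+2L\ell_n+3L\delta_n.$$
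Put $S_m=\big(\sum_{n=0}^mt_n^2\big)^{1/2}$. Minkowski's inequality and (17) give
$$S_m\le\Big(1-\frac1{2L^2}\Big)S_m+5L^2,$$
so $S_m\le10L^4$ for all $m$. Hence $\|(r_n)\|_2\le\|(t_n)\|_2\le10L^4$.

Next, (13) with $k=n$ gives $\|(x_{n+1}-x_n)\|_2\le20L^4+6L^2\le26L^4$. Finally,
$$\|V_{n+1}(w_n)\|\le t_n+\theta L\|x_n-x_{n-1}\|.$$
Since $x_{-1}=x_0$, this yields $\|(V_{n+1}(w_n))\|_2\le10L^4+26\theta L^5$, and (14) follows. ∎

The next estimate takes the place of Lemma 6 in [7]. It involves no solution of the problem.

**Lemma 5.** *For every $n\ge0$,*
$$\Big(1-\frac{\mu\xi_n}{\xi_{n+1}}\Big)\Delta_n\le2\langle w_n-z_n,V_{n+1}(w_n)\rangle.$$

**Proof.** Put $a=w_n-y_n$, $e=z_n-y_n$, $\Lambda=L_{n+1}$ and $D=V_{n+1}(w_n)-V_{n+1}(y_n)$. Then $w_n-z_n=a-e$. By (8) and Step 4,
$$\langle a,D\rangle\ge\|a\|^2,\qquad\|D\|\le\Lambda\|a\|,\qquad\lambda_{n+1}\le\Lambda\le\Lambda^2,\qquad2\Lambda^2\xi_{n+1}d_n\le\mu\Delta_n.$$
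Apply (7) to $\omega_{n+1}$, and then use both inequalities in (11):
$$\begin{aligned}
\langle w_n-z_n,V_{n+1}(w_n)\rangle&\ge\langle a-e,D\rangle-\lambda_{n+1}\varepsilon_n\\
&\ge\|a\|^2-\Lambda\|a\|\|e\|-\Lambda^2\varepsilon_n\\
&\ge\|a\|^2-\Lambda\|a\|\|e\|+\Lambda^2\|e\|^2-\Lambda^2\xi_nd_n\\
&\ge\frac12\|a\|^2+\frac{\Lambda^2}2\|e\|^2-\frac{\mu\xi_n}{2\xi_{n+1}}\Delta_n.
\end{aligned}$$
The claim follows because $\Lambda\ge1$ and $\Delta_n=\|a\|^2+\|e\|^2$. ∎

For strong limits, the Lipschitz-type condition can replace (A3).

**Lemma 6.** *Let $a_k\in C$ and $a_k\to q$ in norm. If $\liminf_kf(a_k,y)\ge0$ for every $y\in C$, then $q\in EP(f,C)$.*

**Proof.** The point $q\in C$ is the midpoint of $a_k$ and $2q-a_k$. Convexity, $f(a_k,a_k)=0$ and (2) give
$$2f(a_k,q)\le f(a_k,2q-a_k)\le f(a_k,q)+f(q,2q-a_k)+2c\|a_k-q\|^2.$$
Since $f(q,\cdot)$ is continuous and vanishes at $q$, we get $\limsup_kf(a_k,q)\le0$. For $y\in C$, condition (2) also gives
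$$f(a_k,y)\le f(a_k,q)+f(q,y)+c\|a_k-q\|^2+c\|q-y\|^2.$$
Letting $k\to\infty$ shows that $f(q,y)\ge-c\|y-q\|^2$ for all $y\in C$. Apply this at $q+t(y-q)$, where $0<t\le1$. By convexity,
$$tf(q,y)\ge-ct^2\|y-q\|^2.$$
Dividing by $t$ and letting $t\to0$ gives $f(q,y)\ge0$. ∎

**Theorem 1.** *Let Assumption 1 hold, and let the sequences be generated by Algorithm 1. Let $\xi_*$ be as in Lemma 3, and put*
$$L=\frac{\sqrt{1+\nu^2}\,\sqrt{1+\|\kappa^*\|^2+\|x_0-\phi(x_0)\|^2}}{1-\gamma},\qquad\Gamma=\frac{30L^4(1+3\theta L)}{1-\sqrt\mu},\qquad m_*=\frac{2\ln(\xi_0/\xi_*)}{\ln(1/\mu)}.$$

1. *For every memory set $\mathcal I$, we have $\sum_n\Delta_n<\infty$ and*
$$\min_{0\le n<m}\Delta_n\le\frac{\Gamma^2}{m-m_*}\qquad\text{for every integer }m>m_*. \tag{18}$$
*The residual $\sqrt{\Delta_n}$ controls the equilibrium inequality through*
$$f(y_n,y)\ge-\frac{\sqrt{2\Delta_n}}{\xi_*}\|y-y_n\|-c\Delta_n,\qquad\forall y\in C. \tag{19}$$
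2. *For every memory set $\mathcal I$, the sequence $\{x_n\}$ is bounded and each of its strong cluster points lies in $EP(f,C)$. If $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$ for every $y\in C$, the same holds for its weak cluster points.*
3. *If $\mathcal I$ is infinite, then $\{x_n\}$, $\{w_n\}$, $\{y_n\}$ and $\{z_n\}$ converge in norm to one point of $EP(f,C)$. No semicontinuity in the first argument is assumed here.*

**Proof.** (1) Call $n$ *exceptional* if $\xi_{n+1}<\sqrt\mu\,\xi_n$. The stepsizes are nonincreasing, so the existence of $j$ exceptional indices implies $\xi_*\le\mu^{j/2}\xi_0$. Hence there are at most $m_*$ of them.

For every other $n$ we have $\mu\xi_n/\xi_{n+1}\le\sqrt\mu$. Since $\|w_n-z_n\|\le\sqrt{2\Delta_n}$, Lemma 5 then gives
$$\sqrt{\Delta_n}\le\frac{2\sqrt2}{1-\sqrt\mu}\,\|V_{n+1}(w_n)\|.$$
By (14) and $20\sqrt2<30$, the sum of $\Delta_n$ over the nonexceptional indices is at most $\Gamma^2$. This proves summability. It also proves (18), because at least $m-m_*$ of the indices below $m$ are nonexceptional. Inequality (19) follows from (10), $\xi_n\ge\xi_*$ and $\varepsilon_n\le\xi_nd_n\le c\xi_n\Delta_n$.

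(2) Boundedness is part of Lemma 4. By (14),
$$\|w_n-x_n\|\le\|r_n\|+\theta\|x_n-x_{n-1}\|\to0.$$
Together with $\Delta_n\to0$, this gives
$$\|w_n-x_n\|+\|y_n-x_n\|+\|z_n-x_n\|\to0. \tag{20}$$
In particular, $\{y_n\}$ is bounded, and (19) yields $\liminf_nf(y_n,y)\ge0$ for every $y\in C$. By (20), the sequences $\{x_n\}$ and $\{y_n\}\subset C$ have the same strong and weak cluster points. The strong ones are solutions by Lemma 6. If $y_{n_k}\rightharpoonup q$, then $q\in C$, and weak upper semicontinuity gives
$$f(q,y)\ge\limsup_kf(y_{n_k},y)\ge0,\qquad\forall y\in C.$$

(3) By (12) with $k=n$, the norms $\|\omega_n\|$ are nondecreasing. Let $\bar R\le R$ be their limit. If $k\in\mathcal I$, then $k\in J_n$ for every $n\ge k$. Therefore (12) and (13) give
$$\sup_{n\ge k}\|x_{n+1}-x_k\|\le2\|r_k\|+6L\sqrt{\bar R^2-\|\omega_k\|^2}.$$
The right-hand side tends to zero as $k\to\infty$ in the infinite set $\mathcal I$. Thus $\{x_n\}$ is a Cauchy sequence. Its limit is a solution by part (2), and the other three sequences have the same limit by (20). ∎

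**Remark 3.** By Remark 1, Theorem 1 applies with any dictionary to every solvable problem satisfying (A1), (A2) and (A4) of [7], with (A4) read as in (B3). For these problems it gives norm convergence without (A3) and without any coupling between $\theta$ and $\mu$. The cost is the new Step 3. For finite $\mathcal I$ we prove parts (1) and (2) only, and do not claim convergence of the whole sequence.

**Note.** Let $F:\mathbb H\to\mathbb H$ be $L_F$-Lipschitz, and put $f(x,y)=\langle F(x),y-x\rangle$. Then $EP(f,C)$ is the solution set $VI(F,C)$ of the variational inequality. Condition (B3) is clear. Condition (B2) holds with $c_1=c_2=L_F/2$, because
$$f(x,z)-f(x,y)-f(y,z)=\langle F(x)-F(y),z-y\rangle.$$
The two subproblems become
$$y_n=P_C\big(w_n-\xi_nF(w_n)\big),\qquad z_n=P_{T_n}\big(w_n-\xi_nF(y_n)\big),$$
with $v_n=F(w_n)$. Theorem 1 therefore has the following consequence.

**Corollary 1.** *Let $F:\mathbb H\to\mathbb H$ be Lipschitz continuous. Suppose that some map $\phi=G_{\kappa^*}+b$, with $\kappa^*\in\mathbb K$ and $b\in\mathbb H$, satisfies (4), $\phi(C)\subset C$ and*
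$$\langle F(y),y-\phi(y)\rangle\ge0,\qquad\forall y\in C.$$
*Then Algorithm 1 satisfies (18). If $\mathcal I$ is infinite, its iterates converge in norm to a point of $VI(F,C)$.*

## 4. Examples

The examples in this section are analytical; we report no numerical tests. The first separates Theorem 1 from results that assume a Minty or weak Minty solution. For $C=\mathbb H$, the *weak Minty condition* with parameter $\rho\ge0$ asks for a zero $q$ of $F$ such that
$$\langle F(y),y-q\rangle\ge-\rho\|F(y)\|^2,\qquad\forall y\in\mathbb H. \tag{21}$$

**Example 1.** Identify $C=\mathbb H=\mathbb R^2$ with the complex plane. Put
$$\zeta=-1+i,\qquad a(x)=\min\{1,|x|\},\qquad F(x)=a(x)\zeta x.$$
The operator $F$ is Lipschitz continuous, and $VI(F,C)=\{0\}$. We have
$$\langle F(y),y\rangle=-a(y)|y|^2,\qquad|F(y)|^2=2a(y)^2|y|^2.$$
Letting $|y|\to\infty$ shows that no point satisfies (1). Letting $y\to0$ shows that (21) fails for every $\rho$. The problem is not quasimonotone either, since $f(x,-x)>0$ and $f(-x,x)>0$ for $x\ne0$.

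Now let $\phi(y)=\frac{1-i}2y$. This linear map satisfies (4) with $\gamma=1/2$, and $\phi(y)-y=\frac i2\zeta y$ is orthogonal to $F(y)$. By Corollary 1, Algorithm 1 with the dictionary of all $2\times2$ matrices and an infinite $\mathcal I$ converges to $0$ from every starting point.

In contrast, the method of [7] reads
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=w_n-\xi_nF(w_n),\qquad x_{n+1}=w_n-\beta_n\xi_nF(y_n).$$
Thus $x_{n+1}=\tau_nw_n$, where
$$\tau_n=1-\beta_n\xi_na(y_n)\big(\zeta-\xi_na(w_n)\zeta^2\big).$$
Since $\zeta^2=-2i$, we have $\operatorname{Re}\tau_n=1+\beta_n\xi_na(y_n)\ge1$. If $|x_n|\ge|x_{n-1}|$, then
$$|x_{n+1}|\ge|w_n|\ge(1+\theta_n)|x_n|-\theta_n|x_{n-1}|\ge|x_n|.$$
Starting from $x_{-1}=x_0\neq0$, that method therefore never approaches the solution, whatever $\theta_n\ge0$, $\beta_n\in(0,1]$ and $\xi_n>0$ are used.

**Example 2** (Weak Minty problems). Let $C=\mathbb H$, and let $F$ be $L_F$-Lipschitz and satisfy (21). Take $\mathbb K=\mathbb R$ and $G_\kappa=\kappa F$. For $\phi=q-\rho F$, condition (3) is exactly (21). Condition (4) holds if $\rho L_F<1$, which is the range of [20]. More generally, it holds whenever $I+\rho F$ is strongly monotone. Algorithm 1 uses neither $\rho$ nor $L_F$. This dictionary costs one extra evaluation of $F$ per iteration, at $u_n$.

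Constraints can be handled when a valid $\rho\in(0,1/L_F)$ is known. Suppose that
$$\langle u,y-q\rangle\ge-\rho\|u\|^2,\qquad\forall y\in C,\ u\in F(y)+N_C(y).$$
Consider Robinson's normal map [28] and the contraction
$$\widetilde F(x)=F(P_Cx)+\rho^{-1}(x-P_Cx),\qquad\phi(x)=q-\rho F(P_Cx).$$
Then $\widetilde F(x)\in(F+N_C)(P_Cx)$ and $x-\phi(x)=P_Cx-q+\rho\widetilde F(x)$. Hence $\langle\widetilde F(x),x-\phi(x)\rangle\ge0$ on $\mathbb H$. Corollary 1 applies to $\widetilde F$ on the whole space, with the dictionary spanned by $F\circ P_C$. It produces a zero $\bar x$ of $\widetilde F$, and $P_C\bar x\in VI(F,C)$.

**Example 3** (Games with unknown weights). Let $\mathbb H=\prod_{i=1}^m\mathbb H_i$, $C=\prod_{i=1}^mC_i$ and
$$f(x,y)=\sum_{i=1}^mf_i(x,y_i),$$
where each $f_i(x,\cdot)$ is convex and $f_i(x,x_i)=0$ on $C$. Nash–Cournot models with convex costs have this form. Suppose that a solution $q$ exists and, in the spirit of [21,22], that $\sum_i\alpha_if_i$ is pseudomonotone for some unknown weights $\alpha_i\in(0,1]$.

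Changing one block at a time shows that $f_i(q,y_i)\ge0$ for all $i$ and all $y_i\in C_i$. Pseudomonotonicity then gives $\sum_i\alpha_if_i(y,q_i)\le0$ on $C$. Define
$$\phi(y)_i=(1-\alpha_i)y_i+\alpha_iq_i.$$
This contraction maps $C$ into $C$. By convexity,
$$f(y,\phi(y))\le\sum_i\alpha_if_i(y,q_i)\le0.$$
Thus (B1) holds with $\mathbb K=\mathbb R^m$ and $G_\kappa(y)=(\kappa_iy_i)_i$. If (B2) and (B3) also hold, Theorem 1 applies.

**Example 4** (Unknown linear distortions). Let $C=\mathbb H=\mathbb R^m$, and let the dictionary consist of all matrices. Suppose that
$$M+M^{\mathsf T}\succ0,\qquad\langle F(y),M(y-q)\rangle\ge0\quad\forall y, \tag{22}$$
for some matrix $M$ and some point $q$. Then $\phi(y)=y-M(y-q)$ is a Minty map. We give two cases in which (22) holds.

First, let $F=BF_0$, where $F_0$ is a Lipschitz pseudomonotone operator with a zero $q$, and $B$ is an unknown matrix with $B+B^{\mathsf T}\succ0$. Then (22) holds with $M=(B^{\mathsf T})^{-1}$.

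Second, let $F(y)=A(y-q)$, where $A$ has no eigenvalue in $(-\infty,0]$. The Minty condition would require $A+A^{\mathsf T}\succeq0$, but (22) always holds. This fact goes back to work on products of accretive matrices [29], and we include a short proof.

Suppose that no $M$ makes the symmetric parts of both $M$ and $A^{\mathsf T}M$ positive definite. By separation, there are positive semidefinite matrices $X$ and $Y$, not both zero, such that
$$\operatorname{tr}(XM)+\operatorname{tr}(YA^{\mathsf T}M)=0\qquad\text{for all }M.$$
Hence $X=-YA^{\mathsf T}=-AY$, and so $Y\ne0$. These identities show that the range of $Y$ is invariant under $X$ and $A$. On that range, $A=-XY^{-1}$ is similar to the negative semidefinite matrix $-Y^{-1/2}XY^{-1/2}$. Thus $A$ has an eigenvalue in $(-\infty,0]$, a contradiction.

## 5. Conclusions

For Lipschitz-type bifunctions that are convex and subdifferentiable in the second argument, the Minty solution used in extragradient analysis can be replaced by an unknown strong pseudocontraction from a prescribed dictionary. The resulting method remains self-adaptive and has an explicit $O(m^{-1/2})$ bound on its best residual. With an arbitrarily slowly growing memory, it converges in norm without pseudomonotonicity or weak upper semicontinuity. We have not optimized the power of $L$ in the bound. Whether the whole sequence converges when the memory set is finite remains open.
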